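# A Sharp Threshold for Eliciting Continuous Signals under Nearly Common Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Peer prediction rewards unverifiable observations by comparing the reports of different agents. We ask how accurately a continuous signal can be elicited in strict equilibrium when every agent's belief about the other signals is commonly known to be within $\varepsilon$ of a known reference, and beliefs about beliefs are otherwise unrestricted. For smooth, positive, strictly stochastically increasing priors on $[0,1]$, and reports collected after the observation, the answer depends on one number $\kappa$ that measures how fast beliefs move with the signal. If $\kappa>1$, the optimal worst-case error is $\Theta(\varepsilon)$. If $\kappa\le1$, then for every $\varepsilon>0$ no mechanism beats guessing the midpoint. A collapse of the same kind occurs for Gaussian signals, with any number of agents. If agents' beliefs are also close before the observation, and they regard each other's priors as independent of the signals, one advance forecast restores error $O(\varepsilon)$. This holds for every $\kappa$, and for scalar Gaussian signals on a bounded range.

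## Introduction

A center that buys sensor readings or ratings can rarely check them. Peer prediction (Miller, Resnick, and Zeckhauser 2005) and the Bayesian Truth Serum, or BTS (Prelec 2004), make honesty a strict equilibrium anyway, provided that the agents have a common prior. Real agents have priors that are at best similar.

Radanovic and Faltings (2014) found that this distinction separates discrete from continuous signals. Their divergence-based BTS stays truthful for discrete signals when priors differ slightly. For Gaussian signals, their Proposition 4 shows that no mechanism based on signal and prediction reports does so. That argument only forces an error proportional to the difference between the priors. It leaves open whether nearly common priors allow nearly truthful reports.

For Gaussian signals they do not, and the cause is regression to the mean. When an agent's signal rises by one unit, her expectation of her peers' signals rises by only $\rho<1$. Suppose she thinks that her peers report as if their signals were $\delta$ higher. She then faces exactly the decision problem that an agent with honest peers faces at a signal $\delta/\rho$ higher. Each round of strategic reasoning therefore multiplies a distortion by $1/\rho$, and the payment rule has no influence on this factor. We show that, for smooth increasing priors on an interval, a general form of this effect is the only obstacle.

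**Contributions.** We study the worst-case error of strict equilibria over all populations whose beliefs about signals are within $\varepsilon$ of a reference prior. The center may know this prior and may use any report space.

Our main result, Theorem 3, concerns *regular* priors on $[0,1]$ (positive, continuously differentiable and strictly stochastically increasing) and reports collected after the observation. The optimal error is either $\Theta(\varepsilon)$, or equal to the trivial value $1/2$ for every $\varepsilon>0$. The second case occurs exactly when, on some scale of measurement, beliefs move no faster than signals. We give a formula for the threshold with two agents, and show that monotone models with finitely many states fall on the good side once there are enough agents.

No number of agents helps when a log-concave state is measured with log-concave noise. In the Gaussian model, it is enough that prior means may differ by $\varepsilon$ (Theorem 4). Radanovic and Faltings proposed temporal structure as a direction for future work. Theorem 5 shows that it removes the obstacle for regular priors, and for scalar Gaussian priors on a bounded range, when priors are regarded as independent of signals.

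## Related Work

Truth serums for small populations were introduced by Witkowski and Parkes (2012b) and Radanovic and Faltings (2013). Kong and Schoenebeck (2018) and Schoenebeck and Yu (2023) compare the payoff of truth-telling with that of other equilibria, under an exact common prior. Richardson and Faltings (2024) handle continuous signals using a public prior and a condition on belief updates. Frongillo and Witkowski (2017) study robustness to imprecise beliefs for finite signal sets.

The closest work on stability is by Frongillo, Kash, and Monroe (2025). They analyze several specific mechanisms with real signals and discrete reports, and show that output agreement is unstable for Gaussian signals. Our results concern all mechanisms. Their dynamics move a common reporting threshold, whereas our perturbations move entire reports, predictions included. The stable thresholds they find for other mechanisms therefore do not conflict with our results. Gao, Wright, and Leyton-Brown (2019) show that agents *can* coordinate on an irrelevant signal. In the populations we construct, *every* strict equilibrium ignores the relevant one.

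Several ideas come from economic theory. Payments cannot separate types who hold the same beliefs (Neeman 2004), which is also the argument of Radanovic and Faltings' Proposition 4. Contagion through higher-order beliefs goes back to Rubinstein (1989), and Weinstein and Yildiz (2007) relate it to the stability of best responses in a fixed game. Bergemann and Morris (2009) characterize robust implementation by a contraction property of interdependent preferences. Jehiel, Meyer-ter-Vehn, and Moldovanu (2012) limit exact implementation under small changes in beliefs. Our agents care only about payments, and the dividing line is a property of the prior.

## The Setting

Our model has the following components.

- There are $n\ge2$ risk-neutral agents, each with $N=n-1$ peers. Signals lie in a closed convex set $\Sigma\subseteq\mathbb R^d$.

- The *reference prior* is an exchangeable distribution on $\Sigma^n$. We write $\pi_s$ for the law of the peers' signals given one's own signal $s$. For real signals, $F_s$ and $f_s$ are the distribution function and density of one peer's signal under $\pi_s$, and $f$ is its unconditional density.

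- A *population* is a standard Borel space of types. Each type $\theta$ has a signal $s(\theta)$ and a belief about the types of her peers, both measurable in $\theta$. In an *$\varepsilon$-population*, each type's induced belief about the peers' signals is within total variation distance $\varepsilon$ of $\pi_{s(\theta)}$. No common prior on types is required.

- In a *one-stage mechanism*, agents report simultaneously after observing their signals, and payments depend only on the reports. The report of agent $i$ contains an *information report* $x_i\in\Sigma$ and anything else that the center asks for.

- An equilibrium is *strict* if every type plays her unique best response. More generally, a possibly mixed strategy profile is *payment-driven* if two types of an agent report in the same way whenever they have the same belief about the peers' reports. Strict equilibria are payment-driven. Some such requirement is needed, since honesty is a weak equilibrium under constant payments.

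For real signals, let $\operatorname{err}(\varepsilon)$ be the infimum of those $\delta$ for which some one-stage mechanism has, in every $\varepsilon$-population, a strict equilibrium with $|x_i-s(\theta_i)|\le\delta$ for all agents and types. The mechanism may depend on $\varepsilon$ and on the reference prior.

A prior is *regular* if $\Sigma=[0,1]$, the joint density is positive and $C^1$, and for some $c_0>0$:

$$-\partial_sF_s(z)\ge c_0\,z(1-z)\qquad\text{for all } s,z\in[0,1].\tag{1}$$

For a positive $C^1$ density, (1) follows from the usual monotone likelihood ratio condition that $\partial_s\log f_s(z)$ is strictly increasing in $z$. Indeed, this function has mean zero under $f_s$, so it changes sign once. Hence $-\partial_sF_s(z)/(z(1-z))$ extends to a positive continuous function on $[0,1]^2$.

Constants $c,C>0$ may depend on the prior, on $n$ and on the mechanism, but not on $\varepsilon$ or the population.

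## Background

The quadratic score $-|\mathbf y-Z|^2$ is uniquely maximized in expectation by $\mathbf y=\mathbb EZ$. Besides this fact and the fixed point theorems of Banach and Schauder, we use three classical results.

- **Coupling** (Strassen 1965). Let $\mu,\nu$ be probability measures on a compact metric space. If $\mu(U)\le\nu(\{t:\operatorname{dist}(t,U)\le r\})$ for every nonempty closed $U$, then $\mu$ and $\nu$ have a coupling at distance at most $r$ almost surely.

- **Selection** (Kuratowski and Ryll-Nardzewski 1965). A correspondence between compact metric spaces with nonempty values and closed graph has a Borel selection.

- **Extension** (Whitney 1934). Let $U\subset\mathbb R^k$ be compact, and let $\Psi:U\to\mathbb R$ and $a:U\to\mathbb R^k$ be continuous. If $\Psi(y')-\Psi(y)-\langle a(y),y'-y\rangle=o(|y'-y|)$ uniformly on $U$, then $\Psi$ has a $C^1$ extension to $\mathbb R^k$ with gradient $a$ on $U$.

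## Unraveling of Truthful Reports

Call a prior *regressive* if, for some norm on $\mathbb R^d$, there are couplings $\gamma_{s,u}$ of $\pi_s$ and $\pi_u$, measurable in $(s,u)$, under which almost surely:

$$\|t_j-t'_j\|\le\|s-u\|\qquad\text{for every peer } j.$$

In words, beliefs move no faster than the signal.

**Theorem 1.** *Suppose that the prior is regressive and that $s\mapsto\pi_s$ is uniformly continuous in total variation. For every $\varepsilon>0$ there is an $\varepsilon$-population with types $(s,u)\in\Sigma^2$, where $s$ is the signal, with the following property. In every payment-driven profile of every one-stage mechanism, type $(s,u)$ reports in the same way as type $(u,u)$. In particular, her report does not depend on $s$.*

*Proof.* Choose $\eta>0$ so that signals at distance at most $\eta$ have posteriors within $\varepsilon$. Given $(s,u)$, let $\tilde s$ be the point reached by moving from $s$ towards $u$ by the distance $\min(\eta,\|s-u\|)$. Type $(s,u)$ believes that her peers have types $(t_j,t'_j)$, where $(t,t')\sim\gamma_{\tilde s,u}$. Her belief about their signals is $\pi_{\tilde s}$, so this is an $\varepsilon$-population.

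We prove the claim for $\|s-u\|\le k\eta$ by induction on $k$. The case $k=0$ is trivial. For $k\ge1$, type $(s,u)$ is sure that:

$$\|t_j-t'_j\|\le\|\tilde s-u\|\le(k-1)\eta.$$

By induction, she expects her peers to report like the types $(t'_j,t'_j)$, where $t'\sim\pi_u$. Type $(u,u)$ expects the same, because $t=t'$ under $\gamma_{u,u}$. The two types have the same belief about the peers' reports, so they report in the same way. $\square$

The population does not depend on the mechanism, so knowing it does not help the center. Neither do larger payments, coarser answer scales or questions about higher-order beliefs.

## The Threshold for Regular Priors

Whether a prior is regressive depends on the scale in which signals are measured, while the possibility of eliciting them does not. We first find the right scale.

Fix a regular prior. Let $p_s$ be the density of $\pi_s$ on $[0,1]^N$, and let $\dot p_s=\partial_sp_s$, so that $\int\dot p_s=0$. For a positive continuous weight $w$ on $[0,1]$, define:

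$$E_w(s,g)=\int\sum_{j=1}^N w(t_j)\,|\partial_jg(t)|\,p_s(t)\,dt,\qquad V_w(s)=\sup_g\frac{\left|\int g\,\dot p_s\right|}{E_w(s,g)}.$$

The supremum is over nonconstant Lipschitz functions $g$. By mollification, it is unchanged if $g$ is required to be $C^1$.

The numerator measures how strongly the forecast of the statistic $g$ responds to the agent's own signal. The denominator measures how strongly it can respond to misreports of relative size $w$ by her peers.

**Lemma 1.** *For every regular prior there are a positive continuous weight $w$ and a number $\kappa\in(0,\infty)$ with $w(s)V_w(s)=\kappa$ for all $s$. Every positive continuous weight $v$ satisfies:*

$$\min_s v(s)V_v(s)\le\kappa\le\max_s v(s)V_v(s).\tag{2}$$

*In particular, $\kappa$ is unique.*

*Proof.* For any weight $w$, let $b(w)=\inf_{0<z<1}w(z)/(z(1-z))$. We show that the functions $b(w)V_w$ are bounded above, equicontinuous and bounded away from zero, uniformly in $w$.

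Take two independent uniform points of the cube, and pass from one to the other by changing one coordinate at a time. Two uniform numbers lie on opposite sides of $z$ with probability $2z(1-z)$. With $\bar g=\int g$, this gives:

$$\int|g-\bar g|\le2\sum_j\int t_j(1-t_j)\,|\partial_jg|\le\frac{C\,E_w(s,g)}{b(w)}.\tag{3}$$

Since $\int g\dot p_s=\int(g-\bar g)\dot p_s$, we get $b(w)V_w\le C$.

When $s$ is replaced by $s'$, the numerator in the definition of $V_w$ changes by at most $\|\dot p_s-\dot p_{s'}\|_\infty\int|g-\bar g|$. The relative change of the denominator is at most $C\|p_s-p_{s'}\|_\infty$. So (3) also gives:

$$b(w)\,|V_w(s)-V_w(s')|\le C\big(\|\dot p_s-\dot p_{s'}\|_\infty+\|p_s-p_{s'}\|_\infty\big).$$

For the lower bound, let $Z$ be either $t_1$ or an order statistic of $t$, and let $G_s$ be its distribution function under $\pi_s$. For $z\in(0,1)$, take the function $g$ of $Z$ that rises linearly from 0 to 1 on $[z,z+h]$ and is constant on either side. Letting $h\to0$ yields:

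$$V_w(s)\ge\frac{|\partial_sG_s(z)|}{w(z)\,\partial_zG_s(z)}.\tag{4}$$

Taking $Z=t_1$, using (1) and optimizing over $z$ gives $b(w)V_w\ge c$.

Therefore the map $w\mapsto1/(b(w)V_w)$ sends all weights into a set of functions with fixed positive upper and lower bounds and a fixed modulus of continuity. This set is convex, and compact in the uniform norm. The map is continuous on it: if two weights agree within a factor $1+\eta$, then so do their values of $b$ and of $V$. Schauder's theorem gives a fixed point $w$, and we set $\kappa=1/b(w)$.

Finally, $vV_v$ is unchanged when $v$ is multiplied by a positive constant. Scale $v$ so that $v\ge w$, with equality at some $s_0$. Then $V_v\le V_w$, so $v(s_0)V_v(s_0)\le\kappa$. Scaling so that $v\le w$ gives the other half of (2). $\square$

We call $\kappa$ the *regression index* of the prior, and $\phi(s)=\int_0^s dz/w(z)$ its *natural scale*. Measuring all signals on this scale preserves total variation and changes distances by bounded factors. The functions $p_s$ and $\dot p_s$ stay jointly continuous, and by the chain rule:

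$$\sup_g\frac{\left|\int g\,\dot p_s\right|}{\int\|\nabla g\|_1\,p_s}=\kappa\qquad\text{for every } s.\tag{5}$$

**Lemma 2.** *A regular prior with $\kappa\le1$ is regressive on its natural scale.*

*Proof.* We use the duality between gradient bounds and couplings (compare Kuwada 2010). Let $U$ be nonempty and closed, and let $D(t)$ be the distance from $t$ to $U$ in the maximum norm. Then $\|\nabla D\|_1\le1$ almost everywhere.

Let $\chi$ be a nonincreasing $C^1$ function equal to 1 on $(-\infty,0]$ and to 0 on $[h,\infty)$. The function $g_r(t)=\chi(D(t)-r)$ satisfies $\partial_rg_r\ge\|\nabla g_r\|_1$ almost everywhere. By (5):

$$\frac{d}{dr}\int g_r\,p_{s+r}=\int(\partial_rg_r)\,p_{s+r}+\int g_r\,\dot p_{s+r}\ge(1-\kappa)\int\|\nabla g_r\|_1\,p_{s+r}\ge0.$$

Hence $\pi_s(U)\le\pi_{s+r}(\{D\le r+h\})$. Letting $h\to0$ and applying Strassen's theorem gives the required coupling. The admissible couplings form a correspondence in $(s,u)$ whose graph is closed in the weak topology, so they can be selected measurably. $\square$

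When $\kappa>1$, some statistics respond more to an agent's signal than to her peers' distortions. We build a mechanism from them, working on the natural scale.

Fix $\lambda\in(1/\kappa,1)$. By (5), for each $s$ there is a $C^1$ function $g$ with:

$$\int\|\nabla g\|_1\,p_s<\lambda\int g\,\dot p_s.$$

This inequality persists in a neighborhood of $s$. By compactness, finitely many functions $g_1,\dots,g_K$ suffice to cover $\Sigma$. Add $g_0(t)=t_1$, and put $\mathbf g=(g_0,\dots,g_K)$ and $\mathbf m(s)=\int\mathbf g\,d\pi_s$.

Take a continuous partition of unity $\alpha_1,\dots,\alpha_K$ subordinate to the cover. Set $a_0=0$ and $a_k=\alpha_k/\sum_l\alpha_lm_l'$ for $k\ge1$. The denominator is positive, so $\mathbf a$ is continuous, and:

$$\langle\mathbf a(s),\mathbf m'(s)\rangle=1,\qquad\max_s\int\big\|\nabla_t\langle\mathbf a(s),\mathbf g(t)\rangle\big\|_1\,d\pi_s(t)<\lambda.\tag{6}$$

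By (1), $m_0'=-\int\partial_sF_s(z)\,dz$ is positive. Thus $|s'-s|\le C|\mathbf m(s')-\mathbf m(s)|$. By (6) and the uniform continuity of $\mathbf m'$, we have, uniformly in $s$ and $s'$:

$$s'-s-\langle\mathbf a(s),\mathbf m(s')-\mathbf m(s)\rangle=o(|s'-s|).$$

Whitney's theorem now gives a $C^1$ function $\Psi$ on $\mathbb R^{K+1}$ with:

$$\Psi(\mathbf m(s))=s,\qquad\nabla\Psi(\mathbf m(s))=\mathbf a(s).\tag{7}$$

Let $\hat\Psi$ be $\Psi$ followed by projection onto $\Sigma$. Let $Y$ be the convex hull of the range of $\mathbf g$, which is compact.

**Contractive BTS.** The mechanism has two steps:

1. Each agent $i$ submits an information report $x_i\in\Sigma$ and a prediction report $\mathbf y_i\in Y$.
2. She receives the score:

$$\underbrace{-\big(x_i-\hat\Psi(\mathbf y_i)\big)^2}_{\text{information score}}\ \underbrace{-\ \big|\mathbf y_i-\mathbf g(x_{-i})\big|^2}_{\text{prediction score}}$$

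As in the divergence-based BTS, the information score is a penalty for inconsistency. The total score is bounded, so it can be rescaled to give nonnegative payments within any positive budget.

**Theorem 2.** *Let the prior be regular with $\kappa>1$. There are $\varepsilon_0,\delta_0,C>0$ such that, in every $\varepsilon$-population with $\varepsilon\le\varepsilon_0$, the contractive BTS has a strict equilibrium with error at most $C\varepsilon$. Iterated best responses converge to it geometrically, at rate $\lambda$, from every pure profile with error at most $\delta_0$.*

*Proof.* We work on the natural scale. Let $\xi$ be a profile of measurable maps from types to information reports, and let $\xi^\circ$ be the truthful profile. We use the supremum norm over agents and types.

Against $\xi$, type $\theta$ of agent $i$ has the unique best response:

$$\mathbf y(\xi)=\mathbb E_\theta\,\mathbf g(\xi_{-i}),\qquad(B\xi)_i(\theta)=\hat\Psi(\mathbf y(\xi)).$$

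So every fixed point of $B$ gives a strict equilibrium. Write $s=s(\theta)$. Since $|\mathbf y(\xi^\circ)-\mathbf m(s)|\le C\varepsilon$ and $\Psi$ is Lipschitz on $Y$, (7) gives $\|B\xi^\circ-\xi^\circ\|\le C\varepsilon$.

The function $J(\mathbf y,t)=\|\nabla_t\langle\nabla\Psi(\mathbf y),\mathbf g(t)\rangle\|_1$ is bounded and uniformly continuous on $Y\times\Sigma^N$. Hence, as $\varepsilon$ and $\|\xi-\xi^\circ\|$ tend to zero:

$$\mathbb E_\theta\,J(\mathbf y(\xi),\xi_{-i})-\int J(\mathbf m(s),t)\,d\pi_s(t)\longrightarrow0,$$

uniformly over populations and types. By (6) and (7), there is $\delta_0>0$ such that the first term is at most $\lambda$ whenever $\varepsilon\le\delta_0$ and $\|\xi-\xi^\circ\|\le\delta_0$.

Take $\xi,\tilde\xi$ in this ball, and let $\xi^r=(1-r)\xi+r\tilde\xi$. The chain rule gives:

$$\left|\frac d{dr}\Psi(\mathbf y(\xi^r))\right|\le\|\tilde\xi-\xi\|\;\mathbb E_\theta\,J(\mathbf y(\xi^r),\xi^r_{-i})\le\lambda\|\tilde\xi-\xi\|.$$

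Projection does not increase distances, so $B$ is a $\lambda$-contraction on the ball. It maps the ball into itself once $C\varepsilon\le(1-\lambda)\delta_0$. Banach's theorem gives a fixed point within $C\varepsilon/(1-\lambda)$ of $\xi^\circ$, and the stated convergence. $\square$

**Theorem 3.** *Consider a regular prior and any $n\ge2$.*

1. *If $\kappa>1$, then $\operatorname{err}(\varepsilon)=\Theta(\varepsilon)$ as $\varepsilon\to0$.*
2. *If $\kappa\le1$, then $\operatorname{err}(\varepsilon)=1/2$ for every $\varepsilon>0$.*

*Moreover, $\kappa\le1$ if and only if the prior is regressive after some continuous, strictly increasing change of scale.*

*Proof.* The upper bound in the first case is Theorem 2. For the lower bound, note that $\pi_s$ and $\pi_u$ are within $C|s-u|$ in total variation. Consider types $(s,u)$ with signal $s$ and $|s-u|\le\varepsilon/C$. Let type $(s,u)$ believe that her peers have types $(t_j,t_j)$ with $t\sim\pi_u$. This is an $\varepsilon$-population. Types $(0,0)$ and $(\varepsilon/C,0)$ have the same belief, so they send the same report, and one of them errs by at least $\varepsilon/(2C)$.

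Now suppose that the prior is regressive on some scale. Uniform continuity holds by compactness, so Theorem 1 applies. Two types whose original signals are 0 and 1 then send the same report, and $\operatorname{err}(\varepsilon)\ge1/2$. The mechanism whose only report is $1/2$ attains this bound.

By Lemma 2, this proves the second case. By the first case, it also shows that a prior with $\kappa>1$ is regressive on no scale. $\square$

## The Number of Agents

For two agents, the index has an explicit form. Let $v(s,z)=-\partial_sF_s(z)/f_s(z)$. This is the speed at which the posterior quantile located at $z$ moves with the signal $s$.

**Proposition 1.** *For a regular prior and $n=2$:*

$$\kappa=\sup_{k\ge1}\ \sup_{s_1,\dots,s_k}\big(v(s_1,s_2)\,v(s_2,s_3)\cdots v(s_k,s_1)\big)^{1/k}.$$

*Proof.* Integration by parts gives $\int g\dot p_s=\int g'(z)v(s,z)f_s(z)\,dz$. Together with (4), this shows that $V_w(s)=\max_zv(s,z)/w(z)$. So the weight of Lemma 1 satisfies $v(s,z)\le\kappa w(z)/w(s)$, with equality at some $z=z(s)$. Multiplying around a cycle bounds the supremum by $\kappa$.

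Conversely, take $s_1=1/2$ and $s_{i+1}=z(s_i)$. The product equals $\kappa^{k-1}v(s_k,1/2)\,w(s_k)/w(1/2)$, which is at least $c\kappa^k$ by (1). Now let $k\to\infty$. $\square$

A cycle of length one exceeds 1 exactly where $z\mapsto F_z(z)$ has a negative derivative. This matches the stability condition of Frongillo, Kash, and Monroe (2025) for output agreement.

**Proposition 2.** *Let signals be conditionally independent and identically distributed given a state $T\in\{1,\dots,L\}$, where $L\ge2$ and every state has positive probability. Suppose that the densities $q_\tau$ are positive and $C^1$ on $[0,1]$, and that $\psi_\tau(s)=(\log q_\tau)'(s)$ is strictly increasing in $\tau$ for every $s$. Then the prior is regular. Its index $\kappa_n$ is nondecreasing in $n$, and $\kappa_n\ge e^{\zeta n}$ for some $\zeta>0$ and all large $n$.*

*Proof.* The derivative of $\partial_s\log f_s(z)$ in $z$ is the covariance of $\psi_T(s)$ and $\psi_T(z)$ given the two signals. It is positive, so the prior is regular. An additional peer enlarges the set of statistics $g$, so (2) gives monotonicity.

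The probabilities $r_\tau=\Pr(S_j>1/2\mid T=\tau)$ are strictly increasing in $\tau$. Fix $r\in(r_{L-1},r_L)$, and let $Z$ be the $k$-th largest signal of the peers, where $k=\lceil rN\rceil$. Then:

$$1-G_s(1/2)=\sum_\tau\Pr(\tau\mid s)\Pr\big(\mathrm{Bin}(N,r_\tau)\ge k\big),$$

$$\partial_zG_s(1/2)=N\sum_\tau\Pr(\tau\mid s)\,q_\tau(1/2)\Pr\big(\mathrm{Bin}(N-1,r_\tau)=k-1\big).$$

As $N\to\infty$, the derivative in $s$ of the first expression tends to $\partial_s\Pr(L\mid s)>0$. The second expression is exponentially small by Hoeffding's inequality. Apply (4) at $s=z=1/2$, where the weight cancels in $\kappa_n=w(s)V_w(s)$. $\square$

Both sides of the threshold can occur in one model. Take two equally likely states with densities $1\pm a(2s-1)$, where $0<a<1$. Then $f_s(z)=1+a^2(2s-1)(2z-1)\ge2z(1-z)$ and $-\partial_sF_s(z)=2a^2z(1-z)$, so $\kappa_2\le a^2<1$. There is therefore a critical number of agents, at least three, at which the optimal error drops from $1/2$ to $\Theta(\varepsilon)$.

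## Gaussian Prior

In the standard models for measuring a continuous quantity, additional agents do not help.

**Proposition 3.** *The conclusion of Theorem 1 holds for every $n\ge2$ in both of the following cases:*

1. *$S_i=T+Z_i$ is real, $T$ and the $Z_i$ are independent, and the density $q_0$ of $T$ and the common density $q$ of the $Z_i$ are positive and log-concave on $\mathbb R$.*
2. *The signals are vectors in $\mathbb R^d$, exchangeable and jointly Gaussian with nonsingular covariance.*

*Proof.* In the first case, the posterior density of $T$ is proportional to $q_0(\tau)q(s-\tau)$. It increases with $s$ in the likelihood ratio order, because $q$ is log-concave. The posterior density of $T-s$ is proportional to $q_0(\tau+s)q(-\tau)$. It decreases with $s$ in that order, because $q_0$ is log-concave.

So for $s<u$, the quantile coupling of the two posteriors satisfies $0\le T'-T\le u-s$. Giving each peer the same noise on both sides shows that the prior is regressive. The same coupling bounds the total variation distance between $\pi_s$ and $\pi_u$ by $N\sup_{|a|\le u-s}\|q-q(\cdot-a)\|_{L^1}$, which tends to zero with $u-s$.

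In the second case, choose coordinates in which each $S_i$ is standard normal. Then $\pi_s$ is a fixed nondegenerate Gaussian translated by $(Rs,\dots,Rs)$, where $R=\mathbb E[S_jS_i^\top]$. By the Cauchy–Schwarz inequality, $R$ has operator norm at most 1. Both hypotheses of Theorem 1 follow. $\square$

The second case includes any finite number of Gaussian tasks that all agents observe.

Theorem 1 lets beliefs about beliefs depend on signals. The model of Radanovic and Faltings unravels without this freedom. There, $T\sim\mathcal N(\mu,\sigma_0^2)$, and each signal is $T$ plus independent $\mathcal N(0,\sigma^2)$ noise. Let the reference mean be $\mu=0$, and put $\rho=\sigma_0^2/(\sigma_0^2+\sigma^2)$. Consider the following classes of agents, all of whom update by Bayes' rule:

- An agent of class 0 has prior mean 0 and believes that her peers are of class 0.
- An agent of class $(k,e)$, where $k\ge1$ and $|e|\le\varepsilon$, has prior mean $e$. She believes that her peers are of class $(k-1,e)$, or of class 0 if $k=1$.

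**Theorem 4.** *In this population, for every $n\ge2$, every one-stage mechanism and every payment-driven profile, an agent of class $(k,e)$ with signal $s$ reports as she would in class 0 with signal:*

$$s+e\,(\rho^{-k}-1).$$

*Proof.* Let $\delta_k=e(\rho^{-k}-1)$, so that $\delta_0=0$ and $(1-\rho)e+\delta_{k-1}=\rho\delta_k$. The agent believes that her peers' signals $t$ follow $\pi_s$ translated by $(1-\rho)e$ in each coordinate. By induction, her peers report like agents of class 0 with signals $t_j+\delta_{k-1}$. These shifted signals follow $\pi_s$ translated by $\rho\delta_k$, which is $\pi_{s+\delta_k}$. Her belief about the reports is therefore that of class 0 at the signal $s+\delta_k$. $\square$

Agents of class $(k,e)$ at state $T$ produce the same distribution of reports as agents of class 0 at state $T+\delta_k$. Since $\delta_k$ can be any real number, the center cannot identify the state. With $\rho=1/2$, a difference of $10^{-6}\sigma$ between prior means becomes a shift larger than $\sigma$ after twenty levels of reasoning.

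The same calculation applies under an exact common prior. In any strictly truthful one-stage mechanism, the unique best response to peers who shift their signals by $\delta$ is to shift by $\delta/\rho$. Truth-telling is thus unstable under iterated best responses in every such mechanism, including the continuous BTS.

## Temporal Structure

Now suppose that the center can also question agents before they observe, as in Witkowski and Parkes (2012a). They compare forecasts made before and after the observation of a binary signal. We use the earlier forecast to cancel the effect of the peers' distortions on the later one.

In a *two-stage population*, each agent first has a class $\omega$ in a standard Borel space. The class measurably determines her prior on signals and her belief $\beta_\omega$ about the peers' classes. She regards those classes as independent of the signals. After observing $s$, her type is $(\omega,s)$.

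We speak of a *two-stage $\varepsilon$-population* if her prior and posterior laws for each peer's signal are always within $\varepsilon$ of $f$ and $f_s$, respectively, in total variation. The population of Theorem 4 is a two-stage $O(\varepsilon)$-population.

Let the reference prior be regular, with $I=[0,1]$, or the scalar Gaussian prior above, with $I$ any compact interval of positive length. Let $z$ be the midpoint of $I$, and put $r(x)=f_x(z)/f(z)$. For $h\le|I|/4$, let $g$ be a nondecreasing $C^1$ function equal to 0 below $z-h$ and to 1 above $z+h$. Define $m(s)=\int gf_s$ and $\bar m=\int gf$.

The derivative $m'(s)=-\int g'(t)\,\partial_sF_s(t)\,dt$ is positive. On $I$ it is at least $2c_1$, for a constant $c_1>0$ that does not depend on $h$. Since $f_x(z)=r(x)f(z)$, we can fix $h$ so small that:

$$\int g'(t)\,|f_x(t)-r(x)f(t)|\,dt\le c_1/4\qquad\text{for all }x\in I.\tag{8}$$

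Choose $\eta>0$ with $\eta\max_I|r'|\le c_1$, and let $[\cdot]$ denote truncation to $[-\eta,\eta]$. For forecasts $y^0,y^1$, the function

$$H(x)=m(x)+r(x)\,[y^0-\bar m]-y^1$$

has derivative at least $c_1$ on $I$. Let $X(y^0,y^1)$ be the unique minimizer of $|H|$ on $I$.

**Two-stage contractive BTS.** Each agent $i$ is assigned a peer $j$.

1. Before observing, she privately submits a forecast $y_i^0\in[0,1]$.
2. After observing, she submits a forecast $y_i^1\in[0,1]$ and an information report $x_i\in I$.
3. She receives the bounded score:

$$\underbrace{-\big(x_i-X(y_i^0,y_i^1)\big)^2}_{\text{information score}}\ \underbrace{-\ \big(y_i^0-g(x_j)\big)^2-\big(y_i^1-g(x_j)\big)^2}_{\text{prediction score}}$$

**Theorem 5.** *Let the prior be regular or scalar Gaussian, with $I$ as above, and let $n\ge2$. There are $\varepsilon_0,C>0$ such that, in every two-stage $\varepsilon$-population with $\varepsilon\le\varepsilon_0$, this mechanism has an equilibrium that is strict at both stages and in which every information report is within $C\varepsilon$ of the projection of the signal onto $I$.*

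*Proof.* Let $\xi^\circ(\omega,s)$ be the projection of $s$ onto $I$. Against a profile $\xi$, the unique best forecasts are the prior and posterior expectations of $g(\xi_j)$. The unique best information report is $B\xi=X(y^0,y^1)$, which makes the information score zero whatever $y^0$ was.

If $\|\xi-\xi^\circ\|\le\delta$, these forecasts satisfy:

$$|y^0-\bar m|+|y^1-m(s)|\le C(\delta+\varepsilon).\tag{9}$$

We take $\delta<|I|/4$, and $\delta,\varepsilon$ small enough that no truncation occurs.

Consider two such pairs of forecasts, with functions $H,\tilde H$ and minimizers $X<\tilde X$. Then $X$ is not the right endpoint of $I$, and $\tilde X$ is not the left one. So $H(X)\ge0\ge\tilde H(\tilde X)$, and:

$$c_1(\tilde X-X)\le\tilde H(\tilde X)-\tilde H(X)\le H(X)-\tilde H(X)=(\tilde y^1-y^1)-r(X)(\tilde y^0-y^0).\tag{10}$$

Since $X(\bar m,m(s))=\xi^\circ(\omega,s)$, inequalities (9) and (10) give $\|B\xi^\circ-\xi^\circ\|\le C\varepsilon$.

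Now let the two pairs be the best responses of type $(\omega,s)$ to profiles $\xi,\tilde\xi$ within $\delta$ of $\xi^\circ$. Define:

$$D(t)=\int\big(g(\tilde\xi_j(\omega_j,t))-g(\xi_j(\omega_j,t))\big)\,d\beta_\omega.$$

Then $|D(t)|\le\|\tilde\xi-\xi\|\max_{|u-t|\le\delta}g'(u)$. By independence of classes and signals, $\tilde y^0-y^0$ and $\tilde y^1-y^1$ are the prior and posterior expectations of this same function $D$. The right side of (10) is therefore at most:

$$\|\tilde\xi-\xi\|\left(\int\max_{|u-t|\le\delta}g'(u)\;|f_s(t)-r(X)f(t)|\,dt+C\varepsilon\right).$$

From $H(X)\ge0\ge\tilde H(X)$ and (9) we get $|m(X)-m(s)|\le C(\delta+\varepsilon)$. As $m$ is continuous and strictly increasing and $I$ is compact, $|X-s|\to0$ uniformly when $\delta,\varepsilon\to0$. By (8), the parenthesis is at most $c_1/2$ for a fixed small $\delta$ and all small $\varepsilon$.

Thus $B$ is a $\tfrac12$-contraction on the ball of radius $\delta$ around $\xi^\circ$. For small $\varepsilon$ it maps this ball into itself, and its fixed point is within $2C\varepsilon$ of $\xi^\circ$. $\square$

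Theorems 4 and 5 apply to the same Gaussian population. No report collected only after the observation can locate the signal in it. One additional number collected beforehand locates every signal in $I$ to within $O(\varepsilon)$.

## Conclusion

For regular priors, the regression index decides whether one-stage elicitation of a continuous signal survives small disagreements about the prior. Above 1, the optimal error is proportional to the disagreement. At or below 1, any disagreement makes the worst-case error trivial. Gaussian measurements unravel in the same way, and a forecast made before the observation repairs this on any bounded range.

The impossibility results are worst-case statements about populations without a common prior on types, and they concern agents who respond only to payments. The positive results use knowledge of the reference prior and do not exclude equilibria far from the truth. We separate one-stage from two-stage mechanisms on a single population only in the Gaussian model. Two questions remain open: the exact threshold for vector signals, and the one-stage threshold for non-Gaussian priors when classes are independent of signals.

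## References

Bergemann, D., and Morris, S. 2009. Robust implementation in direct mechanisms. *Review of Economic Studies* 76:1175–1204.

Frongillo, R.; Kash, I.; and Monroe, M. 2025. Peer prediction with more signals than reports. arXiv:2503.16280.

Frongillo, R., and Witkowski, J. 2017. A geometric perspective on minimal peer prediction. *ACM Transactions on Economics and Computation* 5(3).

Gao, X. A.; Wright, J. R.; and Leyton-Brown, K. 2019. Incentivizing evaluation with peer prediction and limited access to ground truth. *Artificial Intelligence* 275:618–638.

Jehiel, P.; Meyer-ter-Vehn, M.; and Moldovanu, B. 2012. Locally robust implementation and its limits. *Journal of Economic Theory* 147:2439–2452.

Kong, Y., and Schoenebeck, G. 2018. Equilibrium selection in information elicitation without verification via information monotonicity. In *Proceedings of ITCS'18*.

Kuratowski, K., and Ryll-Nardzewski, C. 1965. A general theorem on selectors. *Bulletin de l'Académie Polonaise des Sciences* 13:397–403.

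Kuwada, K. 2010. Duality on gradient estimates and Wasserstein controls. *Journal of Functional Analysis* 258:3758–3774.

Miller, N.; Resnick, P.; and Zeckhauser, R. 2005. Eliciting informative feedback: The peer-prediction method. *Management Science* 51:1359–1373.

Neeman, Z. 2004. The relevance of private information in mechanism design. *Journal of Economic Theory* 117:55–77.

Prelec, D. 2004. A Bayesian truth serum for subjective data. *Science* 306:462–466.

Radanovic, G., and Faltings, B. 2013. A robust Bayesian truth serum for non-binary signals. In *Proceedings of AAAI'13*.

Radanovic, G., and Faltings, B. 2014. Incentives for truthful information elicitation of continuous signals. In *Proceedings of AAAI'14*.

Richardson, A., and Faltings, B. 2024. Peer neighborhood mechanisms: A framework for mechanism generalization. In *Proceedings of AAAI'24*.

Rubinstein, A. 1989. The electronic mail game: Strategic behavior under "almost common knowledge". *American Economic Review* 79:385–391.

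Schoenebeck, G., and Yu, F.-Y. 2023. Two strongly truthful mechanisms for three heterogeneous agents answering one question. *ACM Transactions on Economics and Computation* 10(4).

Strassen, V. 1965. The existence of probability measures with given marginals. *Annals of Mathematical Statistics* 36:423–439.

Weinstein, J., and Yildiz, M. 2007. Impact of higher-order uncertainty. *Games and Economic Behavior* 60:200–212.

Whitney, H. 1934. Analytic extensions of differentiable functions defined in closed sets. *Transactions of the American Mathematical Society* 36:63–89.

Witkowski, J., and Parkes, D. C. 2012a. Peer prediction without a common prior. In *Proceedings of EC'12*, 964–981.

Witkowski, J., and Parkes, D. C. 2012b. A robust Bayesian truth serum for small populations. In *Proceedings of AAAI'12*.
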